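\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\def\L{\mathcal{L}}
\def\S{\mathcal{S}}

\title{\LARGE \bf Global and Semi-Global Stability of Wave-Based
Teleoperation with Direct Contact Force Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We consider two damped Euler--Lagrange manipulators linked by an upper strictly passive wave channel that has a constant delay and reflects the measured contact force. The available stability theorem assumes a bounded remote motion and a feasible linear matrix inequality (LMI). We remove both hypotheses, under standard bounds on the remote robot, for contact forces made of a damping term and the Lipschitz gradient of a nonnegative, possibly nonconvex, potential. Constant channel gains give semi-global stability, and global stability if the contact force is bounded, as it is for revolute arms in elastic Cartesian contact. For unbounded forces, we exhibit a two-link arm that can diverge under every constant tuning, and we show that our semi-global gain has the optimal order in the initial energy. Adapting one channel parameter restores global stability without knowledge of the model bounds and without position drift.
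\end{abstract}

\section{INTRODUCTION}

Scattering and wave variables make a delayed communication link passive~\cite{anderson,niemeyer}. This stabilizes a teleoperator whose two ends are passive. If the measured contact force is sent back in place of the controller force, however, the remote end generally loses passivity. Generalized scattering transformations accommodate non-passive subsystems once a dissipation inequality for them is available~\cite{vittorias,usova}. Other architectures rely on small-gain arguments~\cite{polushin}, or on time-domain passivity control~\cite{hannaford}, whose position drift calls for separate compensation~\cite{coelho}.

Tho and Miyoshi~\cite{tho} offset the lack of passivity of a linear remote robot with one degree of freedom by an \emph{upper strictly passive} (USP) channel. The work closest to ours is that of Tran, Miyoshi, and Tho~\cite{tran}, who carry this design over to nonlinear manipulators. Their main result~\cite[Theorem~2]{tran} gives bounded signals and vanishing velocities for any constant delay. It assumes that the remote state never leaves a given compact set and that an LMI holds on that set, and a semi-global version is left for future work. Moreover, for a nonsingular position gain the LMI forces the environment to be a linear spring (Remark~\ref{rem:lmi}), so making and breaking contact is not covered.

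Our aim is to determine what the USP channel guarantees when nothing is assumed about the trajectories. Under Assumptions~\ref{ass:basic} and~\ref{ass:bounds}, which concern only the model and allow unilateral and nonconvex contact, we prove the following for every constant delay:
\begin{itemize}
\item With a constant gain given in closed form, the loop is semi-globally stable. If the contact force is a bounded function of the state, one constant gain makes it globally stable (Theorem~\ref{th:main});
\item An adaptive gain that uses no model bound makes the loop globally stable, whether or not the contact force is bounded (Theorem~\ref{th:main}). In all these cases the asymptotic position and force errors are found exactly, without impedance matching (Theorem~\ref{th:transp});
\item For a two-link arm attached to a linear spring, no constant tuning keeps all solutions bounded. In a second example, the gain must grow like the square root of the initial energy, which matches our sufficient condition (Theorem~\ref{th:limits}).
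\end{itemize}
As in~\cite{tran}, stability means boundedness of all signals and convergence of the velocities to zero.

Several of our tools have earlier sources. The channel and the form of the closed-loop functional are those of~\cite{tho,tran}, and wave integrals are discussed in~\cite{niemeyer}. Cross terms in mechanical Lyapunov functions, including saturated ones, are classical~\cite{koditschek,kelly}, as are nonlinear rescaling of storage functions~\cite{sontag} and high-gain adaptation~\cite{willems}. The radial inertia and circular motions of our second example were used by Zhao, Zhu, and Guo~\cite{zhao} to disprove global regulation by PID control with scalar gains.

\emph{Notations:} We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, $\S^n_{>0}$ for the symmetric positive definite $n\times n$ matrices, and $x_+=\max(x,0)$. The spaces $\L_2$ and $\L_\infty$ are taken over $[0,\infty)$. Relations involving time derivatives hold almost everywhere.

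\section{PROBLEM DESCRIPTION}

We use the robots and local controllers of~\cite{tran}. Let $q_m\in\RR^n$ be the master position, $q=q_s$ the slave position, and $r=q_{sd}$ the command delivered to the slave. After gravity compensation,
\begin{subequations}
\begin{align}
M_m\ddot q_m+C_m\dot q_m+B_m\dot q_m&=F_h-F_{md},\label{eq:master}\\
M_s\ddot q+C_s\dot q+B_{s1}\dot q&=F_s-F_e.\label{eq:slave}
\end{align}
\end{subequations}
Here $F_{md}$ is the reflected force. The human, coordinating, and contact forces are
\begin{subequations}
\begin{align}
F_h&=K_h(q_{md}-q_m)+F_h^\star,\\
F_s&=K_s(r-q)+B_{s2}(\dot r-\dot q),\\
F_e&=\nabla U(q)+B_e\dot q,
\end{align}
\end{subequations}
with $q_{md}$ constant and $F_h^\star\in\L_2\cap\L_\infty$. Each $M_i$ depends on the position of its robot, and the Coriolis and damping matrices may depend on its position and velocity. We put $B:=B_{s1}+B_{s2}+B_e$.

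\begin{assumption}\label{ass:basic}
For $i\in\{m,s\}$, $M_i$ is $C^1$ with values in $\S^n_{>0}$ and $\dot M_i-2C_i$ is skew-symmetric. The maps $C_i$, $B_m$, $B_{s1}$, $B_{s2}$, $B_e$, and $\nabla U$ are locally Lipschitz, $C_s(\cdot,0)=0$, and $U\ge0$. The matrices $K_h,K_s\in\S^n_{>0}$ are constant. There are $\beta_m,\beta>0$ such that $y^\top B_my\ge\beta_m|y|^2$ and $y^\top By\ge\beta|y|^2$ at all states and for all $y$.
\end{assumption}

\begin{assumption}\label{ass:bounds}
The maps $B_{s1}$, $B_{s2}$, and $B_e$ are bounded. There are constants $\bar\beta,\bar m,k_c,\ell$ such that
\[
|B|\le\bar\beta,\quad |M_s|\le\bar m,\quad |C_s(q,y)^\top y|\le k_c|y|^2,
\]
and $q\mapsto\nabla U(q)+K_sq$ is $\ell$-Lipschitz.
\end{assumption}

These assumptions admit free motion, linear springs, and unilateral walls such as $U=\frac k2|\min(q,0)|^2$. We call the contact force \emph{bounded} if
\begin{equation}\label{eq:Fbar}
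\bar F:=\sup_{(q,\dot q)\in\RR^{2n}}|F_e(q,\dot q)|<\infty .
\end{equation}

\begin{remark}\label{rem:revolute}
Condition~\eqref{eq:Fbar} is a property of the model. Suppose that all slave joints are revolute, $B_e=0$, and the contact energy depends only on the Cartesian poses of the links. Then $M_s$ and $U$ are periodic in each joint angle. Under Assumption~\ref{ass:basic}, with the usual Christoffel matrix $C_s$ and bounded damping gains, both Assumption~\ref{ass:bounds} and~\eqref{eq:Fbar} follow by compactness.
\end{remark}

\section{PASSIVITY SHORTAGE OF THE REMOTE SUBSYSTEM}

Define the energy, static force imbalance, and momentum of the remote subsystem by
\begin{align*}
E_s&:=H+U(q),\\
H&:=\tfrac12\dot q^\top M_s\dot q+\tfrac12(q-r)^\top K_s(q-r),\\
g&:=\nabla U(q)+K_s(q-r),\qquad p:=M_s\dot q .
\end{align*}
Fix $R>0$, and let $\nu:=\max(1,|g|/R)$ and $\sigma:=g/\nu$. Thus $\sigma$ is the projection of $g$ onto the ball of radius $R$. Our storage function and dissipation rate are
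\begin{equation}
V_s:=E_s+\varepsilon\sigma^\top p,\qquad D:=|\dot q|^2+\sigma^\top g,
\end{equation}
where, with $L_R:=\ell\bar m+\bar\beta^2/4+k_cR$, the number $\varepsilon>0$ satisfies
\begin{equation}\label{eq:eps}
\varepsilon\sqrt{\ell\bar m}\le\tfrac12,\qquad d:=\beta-\varepsilon L_R>0 .
\end{equation}
Taking suprema over all states, set
\begin{subequations}
\begin{align}
a_1&:=\sup|I_n-\varepsilon B_{s2}|,\\
a_2&:=\sup|B_{s2}-B_e^\top|+\varepsilon\bar m|K_s|,\\
\alpha_R&:=\frac{a_1^2}{4\varepsilon}+\frac{(a_2+\bar\beta a_1/2)^2}{4d}.\label{eq:alphaR}
\end{align}
\end{subequations}
Since $L_R\ge\bar\beta\sqrt{\ell\bar m}$ and $\bar\beta\ge\beta$, the choice $\varepsilon=\beta/(2L_R)$ always satisfies~\eqref{eq:eps}. It gives $d=\beta/2$ and
\begin{equation}\label{eq:growth}
\alpha_R=O(R)\qquad\text{as }R\to\infty .
\end{equation}

\begin{theorem}[State-dependent shortage]\label{th:short}
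Let Assumptions~\ref{ass:basic} and~\ref{ass:bounds} and condition~\eqref{eq:eps} hold. Then
\begin{equation}\label{eq:equiv}
|g|^2\le2\ell E_s,\qquad \tfrac12E_s\le V_s\le\tfrac32E_s .
\end{equation}
For each $\alpha>\alpha_R$ there are $\alpha_1,\lambda>0$ such that every solution of~\eqref{eq:slave} with locally Lipschitz $r$ satisfies
\begin{equation}\label{eq:short}
\dot V_s\le F_e^\top\dot r+\big(\alpha+\alpha_1(|g|-R)_+\big)|\dot r|^2-\lambda D .
\end{equation}
\end{theorem}

\begin{proof}
Let $W(q,r)\ge0$ be the potential part of $E_s$. Its gradient in $q$ is $g$, which is $\ell$-Lipschitz in $q$. Hence
\[
0\le W(q-g/\ell,r)\le W(q,r)-|g|^2/(2\ell).
\]
Also $|p|^2\le2\bar m(E_s-W)$, so
\[
|\sigma^\top p|\le2\sqrt{\ell\bar m\,W(E_s-W)}\le\sqrt{\ell\bar m}\,E_s .
\]
This proves~\eqref{eq:equiv}.

Equation~\eqref{eq:slave} reads $M_s\ddot q+C_s\dot q=-g-B\dot q+B_{s2}\dot r$. Using $\dot M_s=C_s+C_s^\top$ and $K_s(r-q)=F_e-B_e\dot q-g$, we find
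\begin{align}
\dot E_s&=(F_e-g)^\top\dot r-\dot q^\top B\dot q+\dot q^\top(B_{s2}-B_e^\top)\dot r,\notag\\
\dot p&=C_s^\top\dot q-g-B\dot q+B_{s2}\dot r.\label{eq:pdot}
\end{align}
Projection onto a ball is $1$-Lipschitz, so $|\dot\sigma|\le\ell|\dot q|+|K_s||\dot r|$. The saturation makes the Coriolis contribution quadratic: $|\sigma^\top C_s^\top\dot q|\le k_cR|\dot q|^2$. Therefore
\begin{multline*}
\dot V_s-F_e^\top\dot r\le-\big(d+\varepsilon\bar\beta^2/4\big)|\dot q|^2-\varepsilon\sigma^\top g+\varepsilon\bar\beta|\sigma||\dot q|\\
-\sigma^\top(\nu I_n-\varepsilon B_{s2})\dot r+a_2|\dot q||\dot r| .
\end{multline*}
Put $x:=\nu-1$, $y:=(a_1+x)/\sqrt\nu$, and $\xi:=\sqrt\nu|\sigma|$. Then $\xi^2=\sigma^\top g$, $|\sigma|\le\xi$, and $|\sigma||\nu I_n-\varepsilon B_{s2}|\le y\xi$. With
\begin{align*}
Q&:=\varepsilon\big(\xi-\bar\beta|\dot q|/2\big)^2+d|\dot q|^2,\\
A(y)&:=\frac{y^2}{4\varepsilon}+\frac{(a_2+\bar\beta y/2)^2}{4d},
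\end{align*}
and $\theta:=\alpha_R/\alpha\in(0,1)$, the Cauchy--Schwarz and Young inequalities give
\begin{align*}
\dot V_s-F_e^\top\dot r&\le-Q+(y\xi+a_2|\dot q|)|\dot r|\\
&\le-Q+2\sqrt{A(y)Q}\,|\dot r|\\
&\le-(1-\theta)Q+A(y)|\dot r|^2/\theta .
\end{align*}
The form $Q$ is positive definite in $(\xi,|\dot q|)$, so $(1-\theta)Q\ge\lambda D$ for some $\lambda>0$. Finally, $A(y)=A_2y^2+A_1y+A_0$ has nonnegative coefficients, $y\le a_1+x$, and $y^2\le a_1^2+x$ by Cauchy--Schwarz. Thus $A(y)\le\alpha_R+(A_1+A_2)x$. As $x=(|g|-R)_+/R$, we obtain~\eqref{eq:short} with $\alpha_1=(A_1+A_2)/(\theta R)$.
\end{proof}

The coefficient of $|\dot r|^2$ in~\eqref{eq:short} is unbounded even under~\eqref{eq:Fbar}, because $g$ contains the tracking error. We make it constant by flattening the storage function where the tracking energy is large.

\begin{theorem}[Constant global shortage]\label{th:const}
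Let Assumptions~\ref{ass:basic} and~\ref{ass:bounds} and condition~\eqref{eq:Fbar} hold. There are constants $\alpha_\infty,\lambda>0$ and functions $\widetilde V_s\ge0$ and $w>0$ of $(q,\dot q,r)$ such that
\begin{equation}\label{eq:const}
\dot{\widetilde V}_s\le F_e^\top\dot r+\alpha_\infty|\dot r|^2-\tfrac\lambda2wD
\end{equation}
along every solution of~\eqref{eq:slave} with locally Lipschitz $r$. Both $H$ and $1/w$ are bounded on each sublevel set of $\widetilde V_s$.
\end{theorem}

\begin{proof}
Fix any $R,\varepsilon,\alpha,\alpha_1,\lambda$ as in Theorem~\ref{th:short}, and let $N:=V_s-U(r)$. Taking $\dot q=0$ in~\eqref{eq:Fbar} shows that $|\nabla U|\le\bar F$. Hence $|N-H|\le c_1\sqrt H$ with $c_1:=\bar F\sqrt{2|K_s^{-1}|}+\varepsilon R\sqrt{2\bar m}$, and so
\begin{equation}\label{eq:NH}
\tfrac12(H-c_1^2)\le N\le\tfrac12(3H+c_1^2).
\end{equation}
From this and $|g|\le\bar F+\sqrt{2|K_s|H}$, we get
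\begin{equation}\label{eq:c2}
\alpha+\alpha_1|g|\le c_2\sqrt{\max(N,1)},
\end{equation}
where $c_2:=\alpha+\alpha_1\big(\bar F+\sqrt{2|K_s|(2+c_1^2)}\big)$.

We also need a lower bound on $D$. We have $|\dot q|^2\le D$ and $|g|\le R+D/R$, so $|K_s(q-r)|\le\bar F+R+D/R$. By~\eqref{eq:NH},
\begin{equation}\label{eq:ND}
N\le N_0\max(1,D)^2,
\end{equation}
where
\[
N_0:=1+\tfrac12c_1^2+\tfrac34\big(\bar m+|K_s^{-1}|(\bar F+R+1/R)^2\big).
\]
Let $\psi(N)=N$ for $N\le N_0$ and $\psi(N)=2\sqrt{N_0N}-N_0$ for $N>N_0$. This function is $C^1$, increasing, and unbounded. Define
\[
\widetilde V_s:=U(r)+\psi(N)+\tfrac12c_1^2,\qquad w:=\psi'(N)\in(0,1].
\]
By~\eqref{eq:NH}, $\widetilde V_s\ge0$, and a bound on $\widetilde V_s$ bounds $N$, $H$, and $1/w$. Since $\dot{\widetilde V}_s=w\dot V_s+(1-w)\nabla U(r)^\top\dot r$, inequalities~\eqref{eq:short} and~\eqref{eq:c2} yield
\[
\dot{\widetilde V}_s\le F_e^\top\dot r+c_2\sqrt{N_0}|\dot r|^2-\lambda wD+2(1-w)\bar F|\dot r| .
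\]
If $N\le N_0$, the last term is zero. If $N>N_0$, then~\eqref{eq:ND} gives $D\ge\sqrt{N/N_0}=1/w$, and therefore
\[
2\bar F|\dot r|\le\frac\lambda2+\frac{2\bar F^2}{\lambda}|\dot r|^2\le\frac\lambda2wD+\frac{2\bar F^2}{\lambda}|\dot r|^2 .
\]
Thus~\eqref{eq:const} holds with $\alpha_\infty:=c_2\sqrt{N_0}+2\bar F^2/\lambda$.
\end{proof}

\begin{remark}\label{rem:lmi}
In~\cite{tran}, $F_e=K_eq$, where $K_e\in\S^n_{>0}$ and $K_s$ may depend on the state. The LMI there asks for one $P\in\S^{3n}_{>0}$ such that, with $x=(\dot q,q,r)$ and the coefficients frozen at any point of the compact set,
\[
2x^\top P\dot x-q^\top K_e\dot r-\alpha|\dot r|^2+\lambda|\dot q|^2\le0
\]
for all $(\dot q,q,\dot r,r)$. Let $K_s$ be nonsingular. At $\dot q=\dot r=0$, $r=q+K_s^{-1}K_eq$, both $\dot x$ and this form vanish, so the gradient of the form vanishes too. Differentiating in $r$, $\dot q$, and $\dot r$, in this order, gives $Px=(0,0,\frac12K_eq)$ for every $q$. Hence $K_e^{-1}$ and $K_e^{-1}+K_s^{-1}$ are the $(2,3)$ and $(3,3)$ blocks of $\frac12P^{-1}$. The LMI thus forces $K_e$ and $K_s$ to be constant and symmetric on the set. Our hypotheses replace it by positivity of $K_s$ and of the total damping $B$.
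\end{remark}

\section{STABILIZATION THROUGH THE WAVE CHANNEL}

\subsection{Structure of the Channel}

Let $T>0$ be the delay, $b>0$ the characteristic impedance, and $a:=1/(4b^2)$. For $\gamma_l\le0$ and $\gamma_r<0$, the USP channel of~\cite{tho,tran} is
\begin{subequations}\label{eq:channel}
\begin{align}
u_m&=b\big(F_{md}+(\gamma_l+a)\dot q_m\big),\\
v_m&=b\big(F_{md}+(\gamma_l-a)\dot q_m\big),\label{eq:vm}\\
u_s&=b\big(F_e-(\gamma_r+a)\dot r\big),\label{eq:us}\\
v_s&=b\big(F_e-(\gamma_r-a)\dot r\big),\label{eq:vs}\\
v_s(t)&=u_m(t-T),\quad v_m(t)=u_s(t-T).\label{eq:delay}
\end{align}
\end{subequations}
The histories of $u_m,u_s$ on $[-T,0)$ are bounded and measurable. The parameter $\gamma_r$ is either constant or generated at the remote site by
\begin{subequations}\label{eq:adapt}
\begin{align}
\gamma_r&=-\kappa\varphi,\qquad \dot\kappa=\mu\varphi|\dot r|^2,\\
\varphi&:=1+|F_e+K_s(q-r)|+|\dot q|,
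\end{align}
\end{subequations}
with arbitrary $\mu>0$ and $\kappa(0)>0$.

In both cases,~\eqref{eq:vm} and~\eqref{eq:vs} give $F_{md}$ and $\dot r$ explicitly in terms of the state and the incoming waves. On each interval of length $T$, the loop is then a Carath\'eodory differential equation that is locally Lipschitz in the state. It has a unique solution, which continues as long as the state is bounded.

Let $V_c:=\int_{t-T}^t(|u_m|^2+|u_s|^2)d\tau$. From~\eqref{eq:channel},
\begin{equation}\label{eq:Vc}
\dot V_c=F_{md}^\top\dot q_m+\gamma_l|\dot q_m|^2-F_e^\top\dot r+\gamma_r|\dot r|^2 .
\end{equation}
Moreover, $u_m-v_m=\dot q_m/(2b)$ and $v_s-u_s=\dot r/(2b)$. Hence
\begin{equation}\label{eq:inv}
c_0:=q_m(t)-r(t)-2b\int_{t-T}^t(u_m+u_s)d\tau
\end{equation}
does not depend on $t$. Both identities remain valid when $\gamma_r$ varies.

\subsection{Stability and Transparency of the Closed Loop}

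We say that a solution \emph{settles} if it exists for all $t\ge0$, all its signals (positions, velocities, accelerations, forces, waves, and $\gamma_r$) are bounded, and $\dot q_m,\dot q,\dot r$ belong to $\L_2$ and tend to zero. The size of the data is measured by
\begin{equation}
\E:=V_m(0)+V_c(0)+E_s(0)+\frac{\|F_h^\star\|_{\L_2}^2}{2\beta_m},
\end{equation}
where
\[
V_m:=\tfrac12\dot q_m^\top M_m\dot q_m+\tfrac12(q_m-q_{md})^\top K_h(q_m-q_{md}).
\]

\begin{theorem}[Semi-global and global stability]\label{th:main}
Let Assumptions~\ref{ass:basic} and~\ref{ass:bounds} hold, and let $T>0$, $b>0$, and $\gamma_l\le0$ be arbitrary.
\begin{enumerate}
\item \emph{(Constant gain):} Let $R,\varepsilon$ satisfy~\eqref{eq:eps}. If $\gamma_r<-\alpha_R$ is constant, then every solution with $\E<R^2/(6\ell)$ settles.
\item \emph{(Bounded contact force):} If~\eqref{eq:Fbar} holds and $\gamma_r<-\alpha_\infty$ is constant, then every solution settles.
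\item \emph{(Adaptive gain):} If $\gamma_r$ is given by~\eqref{eq:adapt}, then every solution settles.
\end{enumerate}
\end{theorem}

\begin{proof}
By~\eqref{eq:master},~\eqref{eq:Vc}, and Young's inequality,
\[
\dot V_m+\dot V_c\le-\frac{\beta_m}2|\dot q_m|^2-F_e^\top\dot r+\gamma_r|\dot r|^2+\frac{|F_h^\star|^2}{2\beta_m}.
\]
We first find, in each case, a functional $V\ge0$ and a constant $\eta>0$ such that
\begin{equation}\label{eq:Vdot}
\dot V\le-\frac{\beta_m}2|\dot q_m|^2-\eta|\dot r|^2-\frac\lambda2w|\dot q|^2+\frac{|F_h^\star|^2}{2\beta_m}
\end{equation}
on the whole interval of existence, with $w=1$ in cases 1 and~3.

In case 1, choose $\alpha\in(\alpha_R,-\gamma_r)$ and $V=V_m+V_c+V_s$. By~\eqref{eq:equiv}, $|g(0)|<R$. As long as $|g|\le R$, inequality~\eqref{eq:short} gives~\eqref{eq:Vdot} with $\eta=-\gamma_r-\alpha$. Integration gives $V\le\frac32\E$, and then
\[
|g|^2\le2\ell E_s\le4\ell V\le6\ell\E<R^2 .
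\]
By continuity, $|g|$ never reaches $R$.

In case 2, take $V=V_m+V_c+\widetilde V_s$ and use~\eqref{eq:const}.

In case 3, fix any constants as in Theorem~\ref{th:short}. Since $g=F_e+K_s(q-r)-B_e\dot q$ and $B_e$ is bounded, there is a constant $\kappa^\star$ with $\alpha+\alpha_1|g|\le(\kappa^\star-1)\varphi$ at all states. Take
\[
V=V_m+V_c+V_s+(\kappa-\kappa^\star)^2/(2\mu).
\]
The coefficient of $|\dot r|^2$ in the bound on $\dot V$ is at most
\[
(\kappa^\star-1)\varphi-\kappa\varphi+(\kappa-\kappa^\star)\varphi=-\varphi\le-1,
\]
so~\eqref{eq:Vdot} holds with $\eta=1$.

The rest of the proof is common to the three cases. As $F_h^\star\in\L_2$, $V$ is bounded. Hence $V_m$, $V_c$, and $H$ are bounded, and so is $\kappa$ in case 3. This bounds $q_m$ and $q-r$. By~\eqref{eq:inv},
\begin{equation}\label{eq:rbound}
|q_m-r-c_0|\le2b\sqrt{2TV_c},
\end{equation}
so $r$ and $q$ are bounded. The inertia matrices are uniformly positive definite on bounded sets, so $\dot q_m$, $\dot q$, and $F_e$ are bounded too. The solution therefore exists for all $t\ge0$, and $\gamma_r$ stays in a compact subset of $(-\infty,0)$. Since $1/w$ is bounded, integrating~\eqref{eq:Vdot} gives $\dot q_m,\dot q,\dot r\in\L_2$.

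Next, let
\[
z:=v_s-bF_e=b(a-\gamma_r)\dot r,\qquad \delta:=\frac{-\gamma_r-a}{-\gamma_r+a}.
\]
Then $\bar\delta:=\sup_t|\delta(t)|<1$ and $u_s=bF_e+\delta z$. For $t\ge T$ we have $v_s(t)=u_s(t-2T)+\dot q_m(t-T)/(2b)$. Thus $z$ is bounded on $[0,2T)$, and for $t\ge2T$,
\begin{align}
z(t)&=\delta(t-2T)z(t-2T)+\Delta(t),\label{eq:rec}\\
\Delta(t)&:=\frac{\dot q_m(t-T)}{2b}+b\big(F_e(t-2T)-F_e(t)\big).\notag
\end{align}
Because $\Delta$ is bounded and $\bar\delta<1$, $z$ is bounded. So are $\dot r$, the waves, $F_{md}$, and both accelerations. A Lipschitz function in $\L_2$ tends to zero, so $\dot q_m\to0$ and $\dot q\to0$. As $q$ is bounded and $\nabla U$ is locally Lipschitz, it follows that $\Delta\to0$. Then~\eqref{eq:rec} gives $\limsup|z|\le\bar\delta\limsup|z|$, whence $\dot r\to0$.
\end{proof}

The thresholds $\alpha_R$ and $\alpha_\infty$ do not depend on the delay, on $b$, or on the master. By~\eqref{eq:growth}, a gain $|\gamma_r|$ of order $1+\sqrt\E$ suffices in case 1. Semi-global stability also holds without Assumption~\ref{ass:bounds}, which allows unbounded inertia and hardening contact.

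\begin{corollary}\label{cor:local}
Let Assumption~\ref{ass:basic} hold, and fix $T,b,E_0>0$. There is $\Gamma_0>0$ such that, for all constant $\gamma_l\le0$ and $\gamma_r<-\Gamma_0$, every solution with $\E\le E_0$ and $|c_0|\le E_0$ settles.
\end{corollary}

\begin{proof}
Let $J:=V_m+V_c+E_s$. By~\eqref{eq:rbound}, as long as $J\le E_0+3$, the state $(q,\dot q,r)$ lies in a compact set that is independent of $\gamma_l$ and $\gamma_r$. On a ball containing this set in its interior, the bounds of Assumption~\ref{ass:bounds} hold with some constants. Choose $R>\max|g|$ on the ball. Then choose $\varepsilon$ so small that $d>0$ and $\varepsilon|g^\top p|\le1$ there, and put $\Gamma_0:=\alpha_R$. The proof of~\eqref{eq:short} uses these bounds only near the current state. Hence~\eqref{eq:Vdot} holds for $V=V_m+V_c+V_s$ while $J\le E_0+3$, and it gives $J\le V+1\le E_0+2$. So $J$ never reaches $E_0+3$. The common part of the preceding proof, which does not use Assumption~\ref{ass:bounds}, now applies.
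\end{proof}

We turn to the tracking errors of~\cite{tran}, namely $e_q(t):=q(t)-q_m(t-T)$ and $e_f(t):=F_h(t)-F_e(t-T)$.

\begin{theorem}[Asymptotic transparency]\label{th:transp}
Under Assumption~\ref{ass:basic}, every solution that settles satisfies
\begin{subequations}
\begin{align}
e_f(t)-F_h^\star(t)&\to0,\label{eq:ef}\\
e_q(t)+(K_s^{-1}+4b^2TI_n)F_e(t)&\to-c_0 .\label{eq:eq}
\end{align}
\end{subequations}
If $U$ is convex, then $q(t)$ converges to the unique solution of
\begin{equation}\label{eq:limit}
q+\Lambda\nabla U(q)=q_{md}-c_0,
\end{equation}
where $\Lambda:=K_h^{-1}+K_s^{-1}+4b^2TI_n$.
\end{theorem}

\begin{proof}
Write $f(t):=\nabla U(q(t))$. Since the velocities vanish and $\gamma_r$ is bounded, $\dot f\to0$ and $F_e-f\to0$. By~\eqref{eq:channel}, each of the four waves equals $bf+o(1)$, and $F_{md}-f\to0$.

Integrate~\eqref{eq:pdot} over $[t,t+1]$. As $p,\dot q,\dot r\to0$, we get $\int_t^{t+1}g\,d\tau\to0$. Together with $\dot g\to0$, this gives $g\to0$. The same argument applies to the master momentum $M_m\dot q_m$, because $\int_t^{t+1}|F_h^\star|d\tau\to0$. It gives $K_h(q_{md}-q_m)-f\to0$, which proves~\eqref{eq:ef}.

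By~\eqref{eq:inv}, $q_m-r-4b^2Tf\to c_0$, while $g\to0$ means $r-q-K_s^{-1}f\to0$. Adding these limits proves~\eqref{eq:eq}. It also follows that every limit point of $q$ solves~\eqref{eq:limit}. This is the stationarity condition of $U(q)+\frac12|\Lambda^{-1/2}(q-q_{md}+c_0)|^2$, which is strictly convex when $U$ is convex.
\end{proof}

For zero histories and $r(0)=q_m(0)$, we have $c_0=0$. A settling solution then has $e_q\to0$ whenever $F_e\to0$, regardless of earlier contacts and of the adaptation. Also, $e_f\to0$ exactly when $F_h^\star\to0$. The conditions $\gamma_r=-1/(4b^2)$ and $\ddot q_m\to0$ of~\cite[Theorem~3]{tran} are not needed.

\subsection{Limits of Constant Gains}

We now show that~\eqref{eq:Fbar} cannot be dropped from case 2 of Theorem~\ref{th:main}, and that the order $\sqrt\E$ in case 1 cannot be lowered. Both examples have $n=2$ and
\begin{equation}\label{eq:common}
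\begin{gathered}
M_m=B_m=K_h=B_{s1}=I_2,\qquad q_{md}=0,\\
C_m=B_{s2}=B_e=0,\qquad U=\tfrac12q^\top K_eq .
\end{gathered}
\end{equation}
The first slave is the two-link arm used in~\cite{tran},
\begin{subequations}\label{eq:arm}
\begin{align}
M_s&=\begin{pmatrix}\frac{17}4+2\cos q_2&2+\cos q_2\\2+\cos q_2&2\end{pmatrix},\\
C_s&=\sin q_2\begin{pmatrix}-\dot q_2&-\dot q_1-\dot q_2\\ \dot q_1&0\end{pmatrix},
\end{align}
\end{subequations}
for which we choose the positive definite matrices
\begin{equation}\label{eq:KK}
K_s=\begin{pmatrix}1&2\\2&5\end{pmatrix},\qquad K_e=\begin{pmatrix}1&-2\\-2&5\end{pmatrix}.
\end{equation}
The second has an inertia of the type introduced in~\cite{zhao}. With the smooth function $m(q):=2-\cos|q|$, it is given by
\begin{equation}\label{eq:radial}
\begin{gathered}
M_s=mI_2,\qquad K_s=K_e=I_2,\\
C_s=\tfrac12\big((\nabla m^\top\dot q)I_2+\dot q\nabla m^\top-\nabla m\,\dot q^\top\big).
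\end{gathered}
\end{equation}
Both systems satisfy Assumptions~\ref{ass:basic} and~\ref{ass:bounds}.

\begin{theorem}[Obstructions for constant gains]\label{th:limits}
Let $T>0$, $b>0$, and $\gamma_l\le0$ be arbitrary, and let $\gamma_r=-\Gamma<0$ be constant.
\begin{enumerate}
\item \emph{(Divergence):} For system~\eqref{eq:common}--\eqref{eq:KK} and every $\Gamma$, there is a smooth, exponentially decaying $F_h^\star$ for which the solution with zero initial state and zero histories has $\dot q_1(t)\to\infty$ exponentially.
\item \emph{(Optimal order):} For system~\eqref{eq:common},~\eqref{eq:radial}, there are $c_-,c_+>0$ such that, for all large $\Gamma$, every solution with $\E\le c_-\Gamma^2$ settles, while some solution with $F_h^\star=0$ and $\E\le c_+\Gamma^2$ is periodic and nonconstant.
\end{enumerate}
\end{theorem}

\begin{proof}
We first show that any smooth curve $q:\RR\to\RR^2$ extends to a solution for a suitable $F_h^\star$. Put $F_e=K_eq$ and define $r$ by
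\begin{equation}\label{eq:flat}
K_sr=M_s\ddot q+C_s\dot q+\dot q+(K_s+K_e)q .
\end{equation}
Define $u_s,v_s$ by~\eqref{eq:us}--\eqref{eq:vs}, $u_m,v_m$ by~\eqref{eq:delay}, and $q_m$ by~\eqref{eq:inv} with $c_0=0$. Then $\dot q_m=2b(u_m-v_m)$. Defining $F_{md}$ by~\eqref{eq:vm} and
\[
F_h^\star:=\ddot q_m+\dot q_m+q_m+F_{md},
\]
we satisfy all the equations. The map $(r,F_e)\mapsto F_h^\star$ is linear and time-invariant. Its value at $t$ is bounded by a constant times the supremum of $(r,F_e)$ and their first three derivatives on $[t-T,t+T]$.

For $s\neq0$ with $\operatorname{Re}s\ge0$, let
\begin{gather*}
Z_m:=s+1+\frac1s-\gamma_l,\qquad \zeta:=e^{-2sT}\frac{Z_m-a}{Z_m+a},\\
Z:=\Gamma+a\frac{1+\zeta}{1-\zeta},\qquad G:=\frac1{sZ}.
\end{gather*}
Since $\operatorname{Re}Z_m>0$, we have $|\zeta|<1$ and $\operatorname{Re}Z>\Gamma$. As $s\to0$, $\zeta=1-2(T+a)s+O(s^2)$. Hence
\begin{equation}\label{eq:G0}
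s(Z-\Gamma)\to\frac a{T+a},\qquad G(s)\to1+4b^2T .
\end{equation}
We claim that, for any constant vector $f$,
\begin{equation}\label{eq:mode}
F_e=fe^{st},\quad r=-G(s)F_e\quad\Longrightarrow\quad F_h^\star=0 .
\end{equation}
Indeed, $F_e=-Z\dot r$ gives $v_s=\zeta u_s$, and so $(Z_m+a)u_m=(Z_m-a)v_m$. By~\eqref{eq:channel}, this is $F_{md}=-(s+1+1/s)\dot q_m$, which proves the claim.

For the first statement, note that $0<G(s)<1/(s\Gamma)$ for real $s>0$. By~\eqref{eq:G0} and the intermediate value theorem, some $s>0$ satisfies
\begin{equation}\label{eq:root}
\tfrac{25}4s^2+s+2=3G(s).
\end{equation}
Let $c:=8G(s)/s^2-3$. Choose a smooth $q$ that vanishes for $t\le2T$ and satisfies
\[
q(t)=(e^{st},\,ce^{-st}),\qquad t\ge3T .
\]
The resulting solution has zero initial state and zero histories. For $t>3T$, expanding the sine and cosine in~\eqref{eq:flat} gives
\begin{align*}
K_sr&=\begin{pmatrix}\frac{25}4s^2+s+2\\(3+c)s^2\end{pmatrix}e^{st}+h(e^{-st})\\
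&=G(s)\begin{pmatrix}3\\8\end{pmatrix}e^{st}+h(e^{-st}),
\end{align*}
where $h$ is entire and $h(0)=0$. The term $cs^2e^{st}$ comes from the centrifugal torque $\dot q_1^2\sin q_2$. Let $f:=(1,-2)$, the first column of $K_e$, so that $K_sf=-(3,8)$. Then $F_e-fe^{st}$ and $r+G(s)fe^{st}$ are $O(e^{-st})$, and so are all their derivatives. By linearity and~\eqref{eq:mode}, $F_h^\star=O(e^{-st})$, whereas $\dot q_1=se^{st}$.

For the second statement, $c_-$ exists by Theorem~\ref{th:main} and~\eqref{eq:growth}. Identify $\RR^2$ with $\mathbb C$ and take $q=\rho e^{i\omega t}$ with $\rho,\omega>0$. Then $C_s\dot q=-\frac12\rho\omega^2\sin\rho\;q$. By~\eqref{eq:flat}, $r=-G(i\omega)q$ holds if and only if
\begin{subequations}
\begin{align}
\omega^2&=\operatorname{Re}\big(1/Z(i\omega)\big),\label{eq:im}\\
2-\cos\rho+\tfrac12\rho\sin\rho&=\big(2+\operatorname{Re}G(i\omega)\big)/\omega^2.\label{eq:re}
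\end{align}
\end{subequations}
At $\omega=\Gamma^{-1/2}$, the right side of~\eqref{eq:im} is less than $1/\Gamma=\omega^2$. The function $Z-\Gamma$ does not depend on $\Gamma$, so at $\omega=\frac12\Gamma^{-1/2}$,~\eqref{eq:G0} gives $Z=\Gamma+O(\sqrt\Gamma)$. There the right side exceeds $\omega^2$ for large $\Gamma$. Hence~\eqref{eq:im} has a root between these two values.

At this root, $|G|\le1/(\omega\Gamma)\le1$ if $\Gamma\ge4$, so the right side of~\eqref{eq:re} lies in $[\Gamma,12\Gamma]$. The left side equals $1$ at $\rho=0$ and exceeds $\rho/2$ whenever $\sin\rho=1$. Thus~\eqref{eq:re} has a root $\rho\in(0,24\Gamma+2\pi]$. By~\eqref{eq:mode}, we obtain a nonconstant periodic solution with $F_h^\star=0$. Along it, $|\dot q|$, $|F_e|$, $|r|$, and $\Gamma|\dot r|$ are at most $\rho$. The waves, $q_m$, and $\dot q_m$ are therefore $O(\rho)$, uniformly in large $\Gamma$. This gives $\E\le c_+\Gamma^2$.
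\end{proof}

\begin{remark}
In the first example, the spinning shoulder straightens the elbow by centrifugal force. Once the elbow is locked, the reflected force acts on the shoulder through $(K_sK_e)_{11}<0$, which is a static positive feedback. More dissipation in the channel cannot remove it. The adaptive law~\eqref{eq:adapt} makes the same system globally stable.
\end{remark}

\section{NUMERICAL ILLUSTRATION}

We evaluate our bounds for the setup simulated in~\cite{tran}. Both robots are given by~\eqref{eq:arm}, with $K_h=20I_2$, $K_s=100I_2$, $B_m=B_{s1}=0.5I_2$, and $B_{s2}=20I_2$. The wall is $U=50|\min(q,0)|^2$ with $B_e=0$. The channel has $T=0.2$, $b=0.06$, $\gamma_l=-20$, and $\gamma_r\approx-69.44$.

Here $C_s^\top\dot q=(0,-\dot q_1(\dot q_1+\dot q_2)\sin q_2)$, and we may take $k_c=1.21$, $\bar m=7.81$, $\ell=200$, and $\beta=\bar\beta=20.5$. The values $R=300$ and $\varepsilon=0.006$ satisfy~\eqref{eq:eps} and give
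\[
a_1=0.88,\quad a_2=24.686,\quad d>8.31,\quad \alpha_R<66.5 .
\]
Theorem~\ref{th:main} therefore certifies this tuning with the unilateral wall, for every constant delay and all data with $\E<75$. A single step $q_{md}=\pm(0.1,0.1)$ from the zero state and zero histories has $\E=0.2$. For the negative step and $T=0.2$,~\eqref{eq:limit} gives a limiting contact force of about $-1.37$ in each joint.

The bound $66.5$ is within a factor $3.5$ of the best shortage valid for this arm and $\ell=200$. Indeed, replace the wall by the spring $K_e=100I_2$ and linearize at the origin. Along the eigenvector of $M_s(0)$ with eigenvalue $m_0\approx7.80$, the transfer function from $\dot r$ to $F_e$ is
\[
\frac{100(100+20s)}{s(m_0s^2+20.5s+200)} .
\]
Its real part at $s=i\sqrt{200/m_0}$ is $-10^4m_0/4100<-19$, so any valid shortage exceeds $19$. For this reason we do not use the grid-based value $5.7709$ reported in~\cite{tran} as a benchmark.

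\section{CONCLUSION}

For damped manipulators in compliant contact satisfying Assumptions~\ref{ass:basic} and~\ref{ass:bounds}, the USP channel needs neither an a priori bound on the motion nor an LMI. Constant gains are semi-globally stabilizing, with an optimal square-root dependence on the energy, and globally stabilizing when the contact force is bounded. For unbounded forces every constant tuning can fail, whereas one adaptive parameter always suffices.

The global threshold $\alpha_\infty$ has not been optimized, and the adaptive gain $\kappa$ never decreases, which may degrade transparency in long sessions. Time-varying delays, rigid impacts, and environments with internal dynamics are not treated here.

\end{document}
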